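# The Minimax Regret of Conservative Policy Optimization under Rényi Coverage, in Fixed and Changing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative agent must keep its cumulative performance above a fraction $1-\alpha$ of that of a baseline. For $d$-dimensional Lipschitz policy classes with bounded Rényi divergences of order $1+\epsilon$, Daoudi et al. obtained regret $\widetilde O(K^{1/(1+\epsilon)})$ over $K$ episodes, plus a term of order $1/\alpha$. We determine the minimax regret under their assumptions up to universal constants, for failure probabilities at most $1/K$. Its exponent is $1-1/(2+(1-\epsilon)\min\{d,1/\epsilon\})$, which is strictly smaller than $1/(1+\epsilon)$ when $d\epsilon<1$. As $\alpha$ decreases, the price of the constraint passes through a regime of order $\alpha^{-(1-\epsilon)}$ and then stops growing. Our algorithm needs neither the divergences nor the value of the baseline. We then let an adaptive adversary change the transitions and rewards at every episode, and identify the exact additional cost. For comparators that switch policies, we determine the minimax regret up to one logarithmic factor.

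## 1 Introduction

A learning agent that replaces a working controller is expected to do no substantial harm while it learns. Conservative exploration [2, 3] formalizes this by requiring the cumulative performance to stay above $1-\alpha$ times that of a baseline policy $\pi_b$. Each baseline episode earns a slack $a=\alpha J(\pi_b)$, which the agent can spend on exploration.

Daoudi, Formoso, Gaizi, Azize and Garcelon [1] brought this problem to model-free policy optimization. They assume that the exponentiated Rényi divergences of order $1+\epsilon$ between trajectory laws are at most $v$, and that performance is Lipschitz in a $d$-dimensional parameter. Omitting lower-order terms, their Theorem 3.1 bounds the regret of their algorithm COPTIMIST by

$$\widetilde O\left((vd)^{\frac{\epsilon}{1+\epsilon}}K^{\frac1{1+\epsilon}}+\frac{\Delta_b}{a}\cdot\frac{(vd)^{1+1/\epsilon}}{(\Delta_b+a)^{1/\epsilon}}\right),\tag{1}$$

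where $\Delta_b$ is the gap of the baseline.

An agent has two sources of information about a policy. Baseline trajectories use no slack, but their importance weights are heavy-tailed. Running the policy itself caps those weights, but uses slack. The bound (1) takes no advantage of this trade-off, which raises the following question.

*What is the smallest regret that a conservative agent can achieve by combining the two sources?*

We answer it in three parts.

1. **A smaller bound under the same assumptions** (Thm. 3.1). The second term of (1) can be removed, even at $\alpha=0$. The first improves polynomially in $K$ when $\alpha>0$ and $d\epsilon<1$. For $d=2$ and $\epsilon=1/3$, both (1) and Lipschitz bandit algorithms give the exponent $3/4$. We obtain $7/10$.
2. **A matching lower bound** (Thm. 3.2). The dependence on $K,\alpha,\epsilon,v,d$ and the Lipschitz constant is optimal, logarithms included.
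3. **No need for a fixed MDP** (Thms. 4.1 and 4.2). The same rate holds under adversarial transitions and rewards, up to an additive term that is independent of the policy class and unavoidable. The result extends to comparators that switch policies.

**Related Work.** The first term of (1) comes from OPTIMIST [5], whose gap-dependent regret was analyzed in [6]. Without the constraint, Eldowa et al. [7] bound the expected regret of EXP4 by a chi-squared capacity. For $N$ policies, Hölder's inequality bounds that capacity by $v^\epsilon N^{1-\epsilon}$. Our improved exponent can therefore be deduced from [7] and discretization as an *unconstrained upper bound in expectation*. Our contribution is to attain it under the constraint, to find the exact cost of doing so, and to prove optimality.

The reduction of Yang et al. [4] turns a regret $B\sqrt K$ into a conservative guarantee at the price $B^2\Delta_b/(a(a+\Delta_b))$. With $B^2\approx v^\epsilon N^{1-\epsilon}$ and $\Delta_b\ge a$, our price is smaller by a factor $(a/\Delta_b)^\epsilon$ or better. This is possible because baseline episodes are informative here. The costs of protecting a baseline are also studied for experts [9], bandits and games [2, 10, 11], semi-bandits [12] and policy certification [13].

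We use several known tools. Algorithm 1 combines the balance heuristic [14], logarithmic smoothing [15] and adaptive discretization [8]. Algorithm 2 combines EXP4 [16], fixed share [17], implicit exploration [18] and a prior that favors the baseline [9, 10]. The lower bounds build on the change of measure in [2]. Adaptive adversaries that withdraw a good arm appear in [19].

## 2 Notation

We consider finite-horizon MDPs with arbitrary state and action spaces. A policy $\pi$ induces a law $q_\pi$ on trajectories $\tau$, with expectation $\mathbb E_\pi$. The return $f(\tau)$ is normalized to $[0,1]$, and $J(\pi)=\mathbb E_\pi f(\tau)$. Ratios of trajectory densities can be computed from action probabilities alone, because the transition factors cancel.

At episode $k$ the learner selects $\pi_k\in\Pi$, possibly at random, and observes a trajectory. The class $\Pi$ contains $\pi_b$. For $\alpha\in[0,1)$ we write

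$$J_b=J(\pi_b),\qquad J^\star=\max_\Pi J,\qquad \Delta_b=J^\star-J_b,\qquad a=\alpha J_b.$$

The regret is $R(K)=\sum_{k\le K}(J^\star-J(\pi_k))$. The conservative condition is

$$\sum_{l\le k}J(\pi_l)\ge(1-\alpha)kJ_b\quad\text{for every }k.\tag{2}$$

Throughout, $\delta\in(0,1/2]$ is the failure probability. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Conservative Exploration with Mixed Samples

**Policy Space.** As in [1], we treat two cases.

- In the *finite* case, $|\Pi|\le N$. We set $\mathrm{dist}(\pi,\pi')=\mathbf 1\{\pi\ne\pi'\}$ and $N(u)=N$.
- In the *compact* case, $\Pi$ is a compact subset of $[-D,D]^d$. We set $\mathrm{dist}(\pi,\pi')=L\|\pi-\pi'\|_1$ and $N(u)=\lceil 2dLD/u\rceil^d$, where $L,D>0$.

A *$u$-net* of a set of policies is a maximal subset with pairwise distances greater than $u$. Every policy in the set is within distance $u$ of the net. The net has at most $N(u)$ elements, as one sees in the compact case by splitting the box into cubes of diameter at most $u$.

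**Off-policy evaluation.** Consider $t$ independent trajectories whose laws average to $\Phi$, and let $w_\pi=dq_\pi/d\Phi$. Given an accuracy $u$ and a confidence parameter $\Lambda$, put $\lambda=\Lambda/(tu)$ and

$$\begin{aligned}\underline J(\pi)&=\frac1{\lambda t}\sum_\tau\log\big(1+\lambda w_\pi(\tau)f(\tau)\big)-u,\\ \overline J(\pi)&=1-\frac1{\lambda t}\sum_\tau\log\big(1+\lambda w_\pi(\tau)(1-f(\tau))\big)+u.\end{aligned}\tag{3}$$

These bounds involve no divergence. The algorithm doubles its sample size until they are close together. While the baseline may still be competitive, a *guard* limits the share of exploratory episodes.

---

**Algorithm 1** Conservative elimination with mixed samples

**Input:** $\pi_b,\alpha,\delta$ and $\mathrm{dist}$. Set $\Pi_1=\Pi$ and turn the guard on.

**For** phases $m=1,2,\dots$, let $u=u_m=2^{-m}$ and let $G$ be a $u$-net of $\Pi_m$.

1. Run *trials* with $n=1,2,4,\dots$. A trial starting at episode $k$ uses $\Lambda=\Lambda_k:=\log(20|G|k^2/\delta)$.
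   - *Guard on.* Run $\pi_b$ for $n$ pilot episodes and set
   $$\widehat J_b=\max\Big\{0,\frac1n\Big(\sum_\tau\log(1+f(\tau))-\Lambda_k\Big)\Big\},\qquad \rho=\min\Big\{1,\frac{\alpha\widehat J_b}{15u}\Big\}.$$
   Run $\pi_b$ another $n$ times, and then run $\lfloor\rho n\rfloor$ independent uniform draws from $G$. From these $n+\lfloor\rho n\rfloor$ trajectories, compute (3) on $G\cup\{\pi_b\}$.
   - *Guard off.* Run $n$ independent uniform draws from $G$ and compute (3) on $G$.
2. End the phase after the first trial in which $\overline J-\underline J\le6u$ for all evaluated policies.
3. Put $\underline J^\star=\max_G\underline J$. Let $\Pi_{m+1}$ consist of the policies of $\Pi_m$ within distance $u$ of some $\pi\in G$ with $\overline J(\pi)+u\ge\underline J^\star$. If this set is empty, play $\pi_b$ forever.
4. If the guard is on and $\underline J^\star-8u\ge\overline J(\pi_b)$, turn it off permanently.

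---

In forming $\Phi$, a uniform draw from $G$ has trajectory law $|G|^{-1}\sum_{\pi\in G}q_\pi$.

**Unknown parameters.** The algorithm does not use $K,\epsilon,v,\Delta_b$ or $J_b$. In the compact case it does use an upper bound $L$ on the Lipschitz constant.

### 3.1 Theoretical Guarantees

**Assumption 1.** *There are $\epsilon\in(0,1]$ and $v\ge1$ such that $q_\pi\ll q_{\pi'}$ and $\mathbb E_\pi[(dq_\pi/dq_{\pi'})^\epsilon]\le v^\epsilon$ for all $\pi,\pi'\in\Pi$.*

**Assumption 2.** *For all $\pi,\pi'\in\Pi$, $|J(\pi)-J(\pi')|\le\mathrm{dist}(\pi,\pi')$.*

Asm. 1 is the divergence assumption of [1]. It is stated there for mixtures, which is equivalent by convexity. Asm. 2 is their Lipschitz assumption, and it holds automatically in the finite case. We do not assume $\Delta_b>0$.

For $u\in(0,1]$ and $x\in[1,\infty]$, define

$$V(u,x)=\min\big\{x,\ v^\epsilon x^{1-\epsilon},\ v\,u^{1-1/\epsilon}\big\}.$$

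This is the effective variance, at accuracy $u$, of a policy that generates a share $1/x$ of the data. With the conventions $u/0=\infty$ and $\infty^0=1$, set

$$x_a(u)=N(u)\max\{1,u/a\},\qquad V_a(u)=V(u,x_a(u)),\qquad \Lambda(u)=\log\frac{KN(u)}\delta,$$

$$T_a(u)=\frac{\Lambda(u)V_a(u)}{u^2},\qquad \mathcal R_a(K,S)=\sup_{0<u\le1}u\min\{K,\,S\,T_a(u)\}.\tag{4}$$

We write $\mathcal R_a(K)=\mathcal R_a(K,1)$. The value $a=1$ corresponds to having no constraint.

**Theorem 3.1.** *Under Asm. 1 and 2, for any $\alpha\in[0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies (2) and, for all $K$,*

$$R(K)\le C\,\mathcal R_1(K)+\Delta_b\min\{K,\ C\,T_a(\Delta_b/42)\}.\tag{5}$$

*The last term is zero if $\Delta_b=0$. In particular, $R(K)\le C\,\mathcal R_a(K)$.*

Three consequences make the rate explicit. They are derived in App. B.

**(a) Every conservative level.** For all $a\ge0$,
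$$\mathcal R_a(K)\le1+\big(v\Lambda(1/K)\big)^{\frac\epsilon{1+\epsilon}}K^{\frac1{1+\epsilon}}.$$
This is (1) without its second term.

**(b) Compact classes.** Fix $a>0$ and the parameters of the class, and take $\delta=1/K$. As $K\to\infty$,
$$\mathcal R_a(K)=\Theta\Big(K\Big(\frac{\log K}{K}\Big)^{\frac1{2+(1-\epsilon)\min\{d,1/\epsilon\}}}\Big).$$

**(c) Finite classes.** For $a>0$ and $\Lambda=\log(KN/\delta)$,
$$\mathcal R_a(K)\le\sqrt{v^\epsilon N^{1-\epsilon}\Lambda K}+\big(\Lambda\,(vK)^\epsilon(N/a)^{1-\epsilon}\big)^{\frac1{1+\epsilon}}.$$

The last term of (5) is the price of the constraint. Put $u=\Delta_b/42$. If $a\ge u$, the price is absorbed by the first term. If $a<u$, it is at most

$$C\Lambda(u)\min\left\{\frac{N(u)}a,\ \Big(\frac vu\Big)^{\epsilon}\Big(\frac{N(u)}a\Big)^{1-\epsilon},\ \frac v{u^{1/\epsilon}}\right\}.$$

The familiar order $1/a$ thus lasts only until $N(u)u/a$ reaches $v$. The price then grows as $a^{-(1-\epsilon)}$, and eventually stops growing.

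For the lower bounds we assume

$$v^\epsilon\ge2,\qquad\delta\le\min\{1/K,2^{-9}\},\qquad N\ge2\text{ (finite case) or }2dLD\ge1\text{ (compact case)}.\tag{6}$$

An *instance* consists of an MDP, a class and a baseline that satisfy Asm. 1 and 2 with the given parameters and have $J_b=1/2$. The learner knows the class, the parameters and $J_b$. Let $\mathfrak M(K)$ be the infimum of all $r$ for which some learner, on every instance, satisfies both (2) up to episode $K$ and $R(K)\le r$ with probability at least $1-\delta$.

**Theorem 3.2.** *Under (6),*
$$c\,\mathcal R_a(K)\le\mathfrak M(K)\le C\,\mathcal R_a(K).$$
*Moreover, let $0<\Delta\le1/256$ with $\Delta\ge64a$. Suppose a learner satisfies (2) with probability at least $1-\delta$ on every instance. Then on some instance with $\Delta_b=\Delta$, its regret is at least $c\Delta\min\{K,T_a(256\Delta)\}$ with probability greater than $\delta$.*

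In particular, for $\epsilon<1$ and $\alpha>0$, the exponent $1/(1+\epsilon)$ of [1] is optimal exactly when $d\epsilon\ge1$.

**Proof sketch.** At accuracy $u$, all surviving policies have gap $O(u)$. The slack therefore pays for an exploratory share of order $\min\{1,a/u\}$. This caps the importance weights at order $x=x_a(u)$. A weight $w\le x$ satisfies $w^2\le x^{1-\epsilon}w^{1+\epsilon}$, which gives the middle term of $V$. A phase then lasts $O(T_a(u))$ episodes, of which only $O(T_1(u))$ are exploratory. For the lower bound, we hide a bandit problem in a state reached with probability of order $\min\{1,(v/x)^\epsilon\}$. Complete proofs are in App. A–C.

## 4 Extension To Changing MDPs

An adversary now chooses the MDP of each episode after seeing the past, but without seeing the learner's current draw. Each MDP satisfies Asm. 1 and 2 with the same parameters. We denote its performance function by $J_k$.

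In line with the known baseline value in [1], $J_k(\pi_b)$ is revealed after episode $k$. We assume $J_k(\pi_b)\ge\mu$ for a known $\mu$, and we set $a=\alpha\mu>0$. The constraint becomes

$$\sum_{l\le k}J_l(\pi_l)\ge(1-\alpha)\sum_{l\le k}J_l(\pi_b)\quad\text{for all }k\le K.\tag{7}$$

For $K\ge2$ and $1\le S\le K$, let

$$R_S(K)=\sup_\sigma\sum_{k\le K}\big(J_k(\sigma_k)-J_k(\pi_k)\big),$$

where $\sigma\in\Pi^K$ ranges over sequences with at most $S$ constant pieces. Define

$$\Lambda_0=\log\frac{3K}\delta,\qquad \mathcal P_a(K)=\frac{\Lambda_0}a\log\Big(1+\frac{aK}{\Lambda_0}\Big).$$

Past data no longer certify the next policy. Instead, we charge every non-baseline policy a *toll* $c_k$ inside exponential weights. Young's inequality splits the estimation error into two parts. The toll covers the part proportional to the probability of exploring, and the slack covers the rest.

---

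**Algorithm 2** Conservative exponential weights with a toll

**Input:** $\pi_b,K,S,\delta,a,\epsilon,v$ and $\mathrm{dist}$.

Set $u=2\mathcal R_a(K,S)/K$. If $u>1/26$, always play $\pi_b$. Otherwise let $G$ be a $u$-net of $\Pi$, and set
$$\lambda=\frac u{24V_a(u)},\qquad k_0=\Big\lceil\frac{48\Lambda_0}a\Big\rceil,\qquad c_k=13u+\frac{24\Lambda_0}{ak}.$$
Add to $G$ a separate index $b$ for the baseline. Let $\nu(b)=1-\lambda/4$ and $\nu(i)=\lambda/(4|G|)$ for $i\in G$. Play $\pi_b$ up to episode $k_0$, and set $p_{k_0+1}=\nu$.

**For** $k=k_0+1,\dots,K$:

1. Draw $\pi_k\sim p_k$ and observe $\tau_k$. Let $w_k(i)$ be the density at $\tau_k$ of the trajectory law of $i$ with respect to the $p_k$-mixture of trajectory laws.
2. Set $\ell_k(b)=0$ and, for $i\in G$,
$$\ell_k(i)=\frac{w_k(i)(1-f(\tau_k))}{1+\lambda w_k(i)}-\big(1-J_k(\pi_b)\big)+c_k.$$
3. Set $p_{k+1}=(1-1/K)\tilde p+\nu/K$, where $\tilde p(i)\propto p_k(i)e^{-\lambda\ell_k(i)}$.

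---

**Theorem 4.1.** *Against every adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies (7) and*
$$R_S(K)\le C\big(\mathcal R_a(K,S)+\mathcal P_a(K)\big).$$

Define $\mathfrak M_S(K)$ like $\mathfrak M(K)$, using (7), $R_S$ and adaptive adversaries with $J_k(\pi_b)=\mu=1/2$.

**Theorem 4.2.** *Under (6),*
$$\mathfrak M_S(K)\ge c\Big(\mathcal R_a(K)+\mathcal P_a(K)+\frac{\mathcal R_a(K,S)}{\log(1/\delta)}\Big).$$

Against a fixed comparator, the minimax regret is therefore $\mathcal R_a(K)+\mathcal P_a(K)$ up to universal constants. The term $\mathcal P_a(K)$ tends to $K$ as $a\to0$. Hence sublinear regret with $\alpha=0$, which is possible in a fixed MDP, becomes impossible when the MDP can change. Both theorems are proved in App. D.

## 5 Conclusion

We determined the minimax regret of conservative policy optimization under the assumptions of [1], and the exact cost of letting the MDP change. The lower bounds concern learners that play policies from $\Pi$, under condition (6) and with baseline value $1/2$. For switching comparators a factor $\log(1/\delta)$ remains between our bounds. Both algorithms enumerate a net, so their running time can be exponential in $d$.

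# Appendix

## A Concentration and Technical Lemmas

The first lemma is a two-sided form of the logarithmic smoothing bound [15].

**Lemma A.1.** *Let $X_1,\dots,X_t\ge0$ be independent and integrable, with average mean $\bar m$. For $\lambda,\Lambda>0$ put*
$$\widehat m=\frac1{\lambda t}\sum_j\log(1+\lambda X_j),\qquad B=\frac1t\sum_j\mathbb E\frac{\lambda X_j^2}{1+\lambda X_j}.$$
*With probability at least $1-2e^{-\Lambda}$,*
$$\bar m-B-\frac\Lambda{\lambda t}\le\widehat m\le\bar m+\frac\Lambda{\lambda t}.$$

*Proof.* By independence,
$$\mathbb Ee^{\lambda t\widehat m}=\prod_j(1+\lambda\mathbb EX_j)\le e^{\lambda t\bar m},\qquad \mathbb Ee^{-\lambda t\widehat m}=\prod_j\Big(1-\mathbb E\frac{\lambda X_j}{1+\lambda X_j}\Big)\le e^{-\lambda t(\bar m-B)}.$$
Apply Markov's inequality to each. □

Let $B_\pi=\mathbb E_\pi\min\{1,\lambda w_\pi\}$. Apply the lemma to $w_\pi f$ and to $w_\pi(1-f)$. In both cases $B\le B_\pi$, because $s\mapsto\lambda s^2/(1+\lambda s)$ is increasing and at most $s\min\{1,\lambda s\}$. So with probability at least $1-4e^{-\Lambda}$, the bounds (3) satisfy

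$$J(\pi)-B_\pi-2u\le\underline J(\pi)\le J(\pi)\le\overline J(\pi)\le J(\pi)+B_\pi+2u.\tag{8}$$

**Lemma A.2.** *Let $\Phi$ be a finite mixture of trajectory laws of policies in $\Pi$, with weight at least $1/x$ on $\pi\in\Pi$. The value $x=\infty$ is allowed. Under Asm. 1,*
$$B_\pi\le\min\{\lambda x,\ \lambda v^\epsilon x^{1-\epsilon},\ (\lambda v)^\epsilon\}.$$
*In particular, $B_\pi\le u$ whenever $\lambda\le u/V(u,x)$.*

*Proof.* We have $w_\pi\le x$. Convexity of $s\mapsto s^{-\epsilon}$ gives $\mathbb E_\pi w_\pi^\epsilon\le v^\epsilon$. Finally, $\min\{1,\lambda w_\pi\}$ is at most each of $\lambda x$, $\lambda x^{1-\epsilon}w_\pi^\epsilon$ and $(\lambda w_\pi)^\epsilon$. □

**Lemma A.3.** *For $a\in[0,1]$ the following hold.*

1. *The functions $uT_a(u)$ and $u^2T_1(u)$ are nonincreasing in $u$.*
2. *$\min\{1,a/u\}T_a(u)\le T_1(u)\le T_a(u)$.*
3. *If $\mathcal R_a(K,S)/K<u\le1$, then $uST_a(u)\le\mathcal R_a(K,S)$.*
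4. *With $\bar x=\min\{x_a(u),vu^{-1/\epsilon}\}$, we have $V_a(u)=\bar x\min\{1,(v/\bar x)^\epsilon\}\ge u\bar x$.*

*Proof.* For 1, check each of the three terms of $V$, using that $N(u)$, $\Lambda(u)$ and $x_a(u)/u$ are nonincreasing. For 2, $V(u,x)$ is nondecreasing in $x$ and $V(u,x)/x$ is nonincreasing. For 3, the minimum in (4) cannot equal $K$ at such a $u$. For 4, the second and third terms of $V$ agree at $x=vu^{-1/\epsilon}$, and $(v/\bar x)^\epsilon\ge u$. □

## B Regret Analysis of Algorithm 1

### B.1 Confidence bounds and phase lengths

Let $\mathcal E$ be the event that, in every trial, (8) holds for all evaluated policies and, when the guard is on,

$$J_b/2-2\Lambda_k/n\le\widehat J_b\le J_b.\tag{9}$$

**Lemma B.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Condition on the past of a trial that starts at episode $k$. Lemma A.1 with $\lambda=1$ gives (9), because $f^2/(1+f)\le f/2$. After also conditioning on the pilot episodes, the evaluation trajectories are independent and $\Phi$ is fixed, so (8) applies. The trial fails with probability at most
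$$\big(2+4(|G|+1)\big)e^{-\Lambda_k}\le\frac\delta{2k^2}.$$
At most one trial starts at each $k$. Sum over $k$. □

**Lemma B.2.** *On $\mathcal E$, the set $\Pi_m$ contains an optimal policy, and all its policies have gap at most $30u_m$. Phase $m$ is guarded only if $\Delta_b<42u_m$. Condition (2) holds.*

*Proof.* The claims about phase $m$ are trivial for $m=1$. Assume them for $m$ and write $u=u_m$. Some $\pi\in G$ lies within distance $u$ of an optimal policy in $\Pi_m$. Then $\overline J(\pi)+u\ge J^\star\ge\underline J^\star$, so that optimal policy survives. The stopping rule also gives $\underline J^\star\ge J(\pi)-6u\ge J^\star-7u$.

Every retained net point has value at least $\underline J^\star-7u$. Hence
$$J(\pi')\ge\underline J^\star-8u\ge J^\star-15u\qquad\text{for all }\pi'\in\Pi_{m+1}.\tag{10}$$
If the guard is on and $\Delta_b\ge21u$, then $\underline J^\star-8u\ge J_b+6u\ge\overline J(\pi_b)$, so the guard is turned off. This completes the induction.

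Condition (2) is equivalent to $\sum_{l\le k}(J_b-J(\pi_l))\le ak$. A guarded trial first earns slack $2na$, and then loses at most $30u\rho n\le2na$ relative to the baseline. Once the guard is off, (10) and step 4 show that every policy played has value at least $J_b$. □

Call an episode *exploratory* if its policy is drawn from $G$.

**Lemma B.3.** *On $\mathcal E$, among the first $K$ episodes, phase $m$ has at most $CT_1(u_m)$ exploratory episodes and at most $CT_a(u_m)$ other episodes.*

*Proof.* Write $u=u_m$. A trial starting at $k\le K$ has $1\le\Lambda_k\le7\Lambda(u)$. By (8), it ends the phase if $B_\pi\le u$ for every evaluated $\pi$.

Suppose the guard is off. Each $\pi\in G$ has weight at least $1/N(u)$ in $\Phi$. By Lemma A.2, the phase ends once $n\ge7T_1(u)$.

Suppose the guard is on and $n\ge240\Lambda_kV_a(u)/u^2$. Then $\lambda\le u/(240V_a(u))$. If $x_a(u)\ge vu^{-1/\epsilon}$, then $V_a(u)=V(u,\infty)$, and Lemma A.2 ends the phase.

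Otherwise $a>0$, and Lemma A.3(4) gives
$$n\ge240\Lambda_kx_a(u)/u\ge240\Lambda_k/a.$$
By (9), $\widehat J_b\ge J_b/4$. Thus $\rho\ge\min\{1,a/(60u)\}$ and $\rho n\ge1$. Each $\pi\in G$ then has weight at least $\rho/(4|G|)\ge1/(240x_a(u))$ in $\Phi$, and the baseline has weight at least $1/2$. Since $V(u,240x)\le240V(u,x)$, Lemma A.2 again ends the phase.

Because $n$ doubles, its sum over the trials started by episode $K$ is at most $CT_1(u)$ without the guard and at most $CT_a(u)$ with it. A guarded trial has at most $n\min\{1,a/u\}$ exploratory episodes. Lemma A.3(2) completes the proof. □

### B.2 Proof of Theorem 3.1

Work on $\mathcal E$, where (2) holds by Lemma B.2. Put $r=\mathcal R_1(K)/K$. Exploratory episodes in phases with $u_m\le r$ contribute regret at most $30rK$.

If some $u_m$ exceeds $r$, let $u_*$ be the smallest such value. By Lemmas B.2, B.3 and A.3, the remaining exploratory episodes contribute at most a constant times
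$$\sum_{u_m\ge u_*}u_mT_1(u_m)\le u_*^2T_1(u_*)\sum_{u_m\ge u_*}\frac1{u_m}\le2u_*T_1(u_*)\le2\mathcal R_1(K).$$

Every other episode runs $\pi_b$ in a guarded phase and costs $\Delta_b$. If $\Delta_b>0$, put $u_b=\Delta_b/42$. The number of these episodes is at most $K$, and also at most a constant times
$$\sum_{u_m>u_b}T_a(u_m)\le u_bT_a(u_b)\sum_{u_m>u_b}\frac1{u_m}\le2T_a(u_b).$$
This proves (5). Both of its terms are at most $C\mathcal R_a(K)$, by (4) and Lemma A.3(2). □

**Consequences (a)–(c).** For $A,s>0$ we have
$$\min\{uK,Au^{-s}\}\le A^{1/(1+s)}K^{s/(1+s)}.$$
For (a), use $uT_a(u)\le v\Lambda(1/K)u^{-1/\epsilon}$ when $u\ge1/K$, and $uK\le1$ otherwise. For (c), use
$$uT_a(u)\le\Lambda v^\epsilon N^{1-\epsilon}\max\{u^{-1},\ a^{\epsilon-1}u^{-\epsilon}\}.$$
For (b), $V_a(u)$ is of order $u^{-(1-\epsilon)\min\{d,1/\epsilon\}}$, and $\Lambda(u)$ is of order $\log K$ for $u\ge1/K$. Balance the two terms in (4).

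## C Lower Bound for a Fixed MDP

Write $\Gamma=\log(1/\delta)$, and let $\mathrm{kl}$ denote the Bernoulli relative entropy. We use the chain rule and the data-processing inequality for stopped interactions, together with
$$\mathrm{kl}(p,q)\ge p\log(1/q)-\log2,\qquad \mathrm{kl}(p,q)\le\tfrac{16}3(p-q)^2\ \text{ for }q\in[\tfrac14,\tfrac34].$$

### C.1 A common construction

All hard MDPs have horizon three. The first transition leads to a *decision state* with probability $\gamma$, and to an idle state otherwise. Policies differ only at decision states.

Let $g(s,j)\in[-1/8,1/8]$ be a score of the second state and action, equal to zero at the idle state. Put $\bar g=\mathbb E_{\pi_b}g$. The second transition reaches a state of reward one with probability
$$1/2+g(s,j)-\bar g\in[1/4,3/4].$$
All other rewards are zero. Thus $J(\pi)=1/2+\mathbb E_\pi g-\bar g$ and $J_b=1/2$.

Suppose every policy gives every action probability at least $1/y$ at decision states. The moment in Asm. 1 is then at most $1+\gamma y^\epsilon$. By (6), Asm. 1 holds if
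$$\gamma y^\epsilon\le v^\epsilon/2.\tag{11}$$

Fix $u\in(0,1]$ and write $\eta=u/256$, $N=N(u)$ and $V=V_a(u)$. The classes below have at most $\max\{2,N\}$ policies, with values in $[1/2-\eta,1/2+\eta]$.

In the compact case, we place these policies on a $2\eta$-net of the box, so Asm. 2 holds. The net is large enough. Indeed, an $\ell_1$-ball of radius $r$ has volume $(2r)^d/d!$, so the net has at least
$$\Big(\frac{2dLD}{4e\eta}\Big)^d\ge\Big(\frac{4dLD}u\Big)^d\ge\max\{2,N\}$$
points.

### C.2 A rarely reached bandit

Take $\bar x$ from Lemma A.3(4), and set
$$M=\min\{\max\{1,N-1\},\lfloor\bar x\rfloor\},\qquad y=4\bar x,\qquad\gamma=\tfrac18\min\{1,(v/\bar x)^\epsilon\},\qquad\zeta=2\eta/\gamma.$$
Then (11) holds, $\gamma\bar x=V/8$, $\gamma\ge u/8$ and $\zeta\le1/8$. Also $M\max\{1,u/a\}\ge\bar x/2$.

There is one decision state, with actions $0,\dots,M$. The baseline gives probability $1/y$ to each action $j\ge1$, and the rest, at least $3/4$, to action $0$. The policy $\pi^i$, for $1\le i\le M$, moves mass $1/2$ from action $0$ to action $i$.

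In *instance $0$*, action $0$ has score zero and all others have score $-\zeta$. *Instance $i$* changes the score of action $i$ to $+\zeta$. Every $\pi^j$ has value $1/2-\eta$, except that $\pi^i$ has value $1/2+\eta$ in instance $i$.

Between instances $0$ and $i$, the success probability changes by at most $2\zeta$ after action $i$ at the decision state. Elsewhere it changes by $2\gamma\zeta/y$. An episode with policy $\pi$ therefore has relative entropy at most
$$\frac{64}3\zeta^2\Big(\frac\gamma y+\frac\gamma2\mathbf 1\{\pi=\pi^i\}+\frac{\gamma^2}{y^2}\Big)\le\frac{43\eta^2}\gamma\Big(\frac1{\bar x}+\mathbf 1\{\pi=\pi^i\}\Big).$$

For a run of $n$ episodes, define
$$\bar a=\min\{a,\eta/64\},\qquad X=\frac{16\bar an}{\eta M}.$$
Then $X\le n/4$ and $X\le Cn/\bar x$. Suppose the run is stopped so that, under instance $0$, the expected number of executions of $\pi^i$ is at most $X$. Its laws satisfy
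$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le Cnu^2/V.\tag{12}$$

Let $X_j$ count the selections of $\pi^j$ in the first $n$ episodes.

**Lemma C.1.** *Let $n\le K$, with either $n=1$ or $n\le cV\Gamma/u^2$ for a small enough $c$. If $\mathbb P_0(\eta\sum_jX_j\le\bar an)\ge1-\delta$, then $\mathbb P_i(R(K)\ge3\eta n/4)>\delta$ for some $i\ge1$.*

*Proof.* On the event in the hypothesis, at most $M/16$ indices have $X_j>X$. So for some $i$, the event $E=\{X_i\le X\}$ has $\mathbb P_0(E)\ge1/2$. In instance $i$, this event implies $R(K)\ge\eta(n-X)\ge3\eta n/4$.

If $n=1$, then $E$ is determined before any observation, so $\mathbb P_i(E)\ge1/2$. Otherwise, stop the run when it selects $\pi^i$ for the $(\lfloor X\rfloor+1)$-th time, before executing it. The stopped run determines $E$. If $\mathbb P_i(E)\le\delta$, then (12) gives
$$Cnu^2/V\ge\Gamma/2-\log2\ge\Gamma/4.$$
This is false for small enough $c$. □

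### C.3 Large policy classes

**Lemma C.2.** *Let $N\ge64K^2$ and $n\le\min\{K,V\log N/u^2\}$. There is a class $\{\pi_b,\pi^1,\dots,\pi^{N-1}\}$, with instances $1,\dots,N-1$, having two properties. In instance $i$, the policy $\pi^i$ has value $1/2+\eta$ and all others have value $1/2$. For uniformly random $i$, any learner selects $\pi^i$ within $n$ episodes with probability less than $1/2$.*

*Proof.* Put $M=N-1$, $A=\lceil vu^{-1/\epsilon}\rceil\ge2$ and $\gamma=u/8$. The decision state $s$ is uniform on $\{1,\dots,A\}^M$, and there are $A$ actions. The baseline is uniform. The policy $\pi^i$ is the equal mixture of the uniform law and the action $s_i$. Then (11) holds with $y=2A$.

In instance $i$, let
$$g(s,j)=\zeta\mathbf 1\{j=s_i\},\qquad\zeta=\frac{2\eta}{\gamma(1-1/A)}\le\frac18.$$
Every policy other than $\pi^i$ selects the action $s_i$ with probability $1/A$ at a random decision state. This gives the stated values, and $\bar g=\gamma\zeta/A$ for every $i$.

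Let $\mathbb P_0$ refer to the auxiliary MDP with success probability $1/2-\bar g$ everywhere. Let $E_i$ be the event that $\pi^i$ is selected within $n$ episodes. Stop the run at that selection, before executing it. Then
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le n\cdot\frac\gamma A\cdot\frac{16}3\zeta^2\le\frac{nu}{96A}\le\frac{\log N}{96},$$
where the last step uses $V/u\le A$.

At most $K$ policies are selected, so the average of $\mathbb P_0(E_i)$ is at most $K/M$. Suppose the average of $\mathbb P_i(E_i)$ were at least $1/2$. By joint convexity of $\mathrm{kl}$, the average relative entropy would be at least $\frac12\log\frac M{4K}\ge\frac14\log N$. This is a contradiction. □

### C.4 Proof of Theorem 3.2

The upper bound is Thm. 3.1. For the lower bound, take the largest $n$ allowed in Lemma C.1. A learner that guarantees (2) and $R(K)\le\eta n/64$ meets the hypothesis of that lemma and contradicts its conclusion. Therefore
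$$\mathfrak M(K)\ge cu\min\{K,\ V\Gamma/u^2\}.$$

If $N<64K^2$, then $\Lambda(u)\le5\Gamma$ by (6). If $N\ge64K^2$, then $\Lambda(u)\le2\Gamma+\log N$, and Lemma C.2 also gives
$$\mathfrak M(K)\ge cu\min\{K,\ V\log N/u^2\}.$$
In both cases $\mathfrak M(K)\ge cu\min\{K,T_a(u)\}$. Take the supremum over $u$.

For the last assertion, set $u=256\Delta$. Then $\eta=\Delta$ and $\bar a=a$, so the hypothesis of Lemma C.1 follows from (2) alone. The instances produced by both lemmas have $\Delta_b=\eta$. □

## D Analysis for Changing MDPs

### D.1 Proof of Theorem 4.1

If $u>1/26$, then $R_S(K)\le K\le52\mathcal R_a(K,S)$. Also $\min\{K,k_0\}\le C\mathcal P_a(K)$, because $\min\{s,49\}\le C\log(1+s)$ for $s\ge0$. Playing only the baseline satisfies (7). So we may assume $u\le1/26$ and $K>k_0$. Sums over episodes below start at $k_0+1$, where $c_k\le1$.

Lemma A.3(3) gives
$$S\Lambda(u)/\lambda\le12uK.\tag{13}$$
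In particular, $1/\lambda\le K$.

Let $\mathbb E_k$ denote expectation given the past and the MDP of episode $k$. Define
$$z_k=\sum_{i\in G}p_k(i),\qquad Q_k=\sum_{i\in G}p_k(i)w_k(i)\min\{1,\lambda w_k(i)\}\in[0,1].$$

**Lemma D.1.** $\mathbb E_kQ_k\le uz_k+\min\{u,a\}/24$.

*Proof.* Write $N=N(u)$ and $\rho=\min\{1,a/u\}$, so that $x_a(u)=N/\rho$. Apply Lemma A.2 to each $i$ with $x=1/p_k(i)$. Concavity gives $\sum_{i\in G}p_k(i)^\epsilon\le N^{1-\epsilon}z_k^\epsilon$, and hence
$$\mathbb E_kQ_k\le\min\{\lambda N,\ \lambda v^\epsilon N^{1-\epsilon}z_k^\epsilon,\ (\lambda v)^\epsilon z_k\}.$$
According to which term attains the minimum in $V_a(u)$, the corresponding term here is at most $u\rho/24$, $u\rho^{1-\epsilon}z_k^\epsilon/24$ or $uz_k$. Conclude with $\rho^{1-\epsilon}z_k^\epsilon\le\rho+z_k$. □

**The potential inequality.** Put
$$h_k=J_k(\pi_b)-J_k(\pi_k),\qquad Y_k=\sum_{i\in G}p_k(i)w_k(i)(1-f(\tau_k))-z_k(1-J_k(\pi_b)).$$
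For $\tilde w=w/(1+\lambda w)$, both $w-\tilde w$ and $\lambda\tilde w^2$ are at most $w\min\{1,\lambda w\}$. Therefore
$$\sum_ip_k(i)\ell_k(i)\ge Y_k-Q_k+c_kz_k,\qquad\lambda\sum_ip_k(i)\ell_k(i)^2\le2Q_k+2\lambda z_k.$$

Let $\omega$ be the law of the chain that starts from $\nu$ and, at each step, is redrawn from $\nu$ with probability $1/K$. The update of $p_k$ is the normalized forward recursion for this chain. Thus
$$\prod_{l\le k}\sum_ip_l(i)e^{-\lambda\ell_l(i)}=\sum_\sigma\omega(\sigma)e^{-\lambda\sum_{l\le k}\ell_l(\sigma_l)}.$$
Keep one term on the right. On the left use $e^{-s}\le1-s+s^2$, valid for $s\ge-1$. For every index sequence $\sigma$ this gives
$$\sum_{l\le k}(Y_l+c_lz_l)\le\sum_{l\le k}\ell_l(\sigma_l)+\frac{\log(1/\omega(\sigma))}\lambda+\sum_{l\le k}(3Q_l+2\lambda z_l).\tag{14}$$

**Concentration.** We use three events.

(i) Since $Q_l\in[0,1]$, we have $\mathbb E_le^{Q_l}\le e^{2\mathbb E_lQ_l}$. By Ville's inequality, except with probability $e^{-\Lambda_0}$,
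$$\sum_{l\le k}Q_l\le2\sum_{l\le k}\mathbb E_lQ_l+\Lambda_0\quad\text{for all }k.$$

(ii) The variable $h_l-Y_l$ has conditional mean zero and absolute value at most $2$. Its conditional absolute mean is at most $3z_l$, so its conditional second moment is at most $6z_l$. Hence $\mathbb E_le^{\theta(h_l-Y_l)}\le e^{6\theta^2z_l}$ for $0<\theta\le1/2$. Take $\theta_k=u+4\Lambda_0/(ak)\le1/2$. By a union bound, except with probability $Ke^{-\Lambda_0}$,
$$\sum_{l\le k}(h_l-Y_l)\le6\theta_k\sum_{l\le k}z_l+\frac{\Lambda_0}{\theta_k}\quad\text{for all }k\le K.$$

(iii) For $s\in[0,1]$ we have $e^{\lambda\tilde ws}\le1+\lambda ws$, since $t/(1+t)\le\log(1+t)$ for $t\ge0$. This is the argument of [18]. Apply Markov's inequality and a union bound weighted by $\omega$. Except with probability $e^{-\Lambda_0}$, every $G$-valued sequence satisfies
$$\sum_{l\le K}\ell_l(\sigma_l)\le\sum_{l\le K}\big(J_l(\pi_b)-J_l(\sigma_l)+c_l\big)+\frac{\Lambda_0+\log(1/\omega(\sigma))}\lambda.$$

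The total failure probability is at most $(K+2)e^{-\Lambda_0}\le\delta$.

Insert Lemma D.1, (i) and (ii) into (14). The coefficient of $z_l$ on the right is at most $7u+6\theta_k$. For $l\le k$, this is at most $7u+6\theta_l=c_l$. The toll therefore cancels all these terms, leaving
$$\sum_{l\le k}h_l\le\sum_{l\le k}\ell_l(\sigma_l)+\frac{\log(1/\omega(\sigma))}\lambda+\frac{k\min\{u,a\}}4+3\Lambda_0+\frac{\Lambda_0}{\theta_k}.\tag{15}$$

**The constraint.** Take $\sigma\equiv b$. Its loss is zero. Also $\omega(\sigma)\ge1-\lambda/2$, so $\log(1/\omega(\sigma))\le\lambda$. Since $\Lambda_0/\theta_k\le ak/4$ and $ak\ge48\Lambda_0$, (15) gives
$$\sum_{l\le k}h_l\le1+3\Lambda_0+ak/2\le ak.$$
This implies (7).

**The regret.** Round a comparator to $G$, at a cost of at most $uK$. The rounded sequence has at most $S$ pieces, so
$$\omega(\sigma)\ge e^{-1}\Big(\frac\lambda{4N(u)K}\Big)^S,\qquad\text{and hence}\qquad\log(1/\omega(\sigma))\le CS\Lambda(u).$$
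Combine (15) at $k=K$ with (iii). Using (13), $\Lambda_0\le C\Lambda(u)$ and $\theta_K\ge\lambda$, we obtain
$$R_S(K)\le k_0+\sum_lc_l+CuK\le k_0+\frac{24\Lambda_0}a\log\frac K{k_0}+CuK.$$
This is at most $C(\mathcal P_a(K)+\mathcal R_a(K,S))$. □

### D.2 Proof of Theorem 4.2

A fixed MDP is a special case, so $\mathfrak M_S(K)\ge c\mathcal R_a(K)$ by Thm. 3.2. The next two lemmas give the other terms. We may randomize the adversary, because a guarantee against every adversary also holds against a mixture.

**Lemma D.2.** $\mathfrak M_1(K)\ge c\mathcal P_a(K)$.

*Proof.* Write $\mathcal P=\mathcal P_a(K)\le K$, and note that $\Gamma\le\Lambda_0\le3\Gamma$. Let $C_0$ be a large universal constant. Since $T_a(u)\ge\Gamma/u^2$, we have $\mathcal R_a(K)\ge\min\{K,\sqrt{K\Gamma}\}$. So the claim follows from Thm. 3.2 if $\mathcal P\le C_0\sqrt{K\Gamma}$. Assume the opposite. Then $K>C_0^2$, so both $K$ and $\Gamma\ge\log K$ are as large as we need.

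*The adversary.* Use App. C.1 with $\gamma=1/8$, two actions, $\pi_b=(3/4,1/4)$ and $\pi^1=(1/4,3/4)$. In the compact case, put these policies at opposite corners of the box. Let $\xi_k$ be independent fair signs, and set
$$\eta=\frac1{256},\qquad\kappa=\frac1{20},\qquad k_1=\frac{\kappa\eta\Gamma}a,\qquad\beta_k=\kappa\min\{1,k_1/k\}.$$
At episode $k$, the two scores are $0$ and $(\xi_k+\beta_k)/16$. Both assumptions hold, and $J_k(\pi^1)=1/2+\eta(\xi_k+\beta_k)$.

A *play* is an episode that uses $\pi^1$. Call the $n$-th play, at episode $k$, *early* if $n\ge\Gamma$ and $ak\le\kappa\eta\sqrt{n\Gamma}$. If the $n$-th play is not early, then $\beta_k\le\kappa\sqrt{\Gamma/n}$. So if none of the first $n-1$ plays is early,
$$\sum_{\text{first }n\text{ plays}}\beta_k\le3\kappa\sqrt{n\Gamma}.\tag{16}$$

*The learner's information.* Given the observed history, the past signs are independent. Their conditional means $\widehat\xi_k$ lie in $[-1/2,1/2]$, because the likelihood ratio of a trajectory under the two signs lies in $[1/3,3]$.

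The values $\widehat\xi_k$ at successive plays are martingale differences. Apply the maximal Azuma–Hoeffding inequality on dyadic ranges of $n$. Except with probability $\log_2(2K)e^{-\kappa^2\Gamma}\le1/8$,
$$\sum_{\text{first }n\text{ plays}}\widehat\xi_k\le\kappa\sqrt{n\Gamma}\quad\text{for all }n.\tag{17}$$

*Early plays are unlikely.* Condition on a history that ends with the first early play. Suppose it is the $n$-th play, and that the inequality in (17) holds at this $n$. Let
$$E=\Big\{\sum_{\text{first }n\text{ plays}}(\xi_k-\widehat\xi_k)<-5\kappa\sqrt{n\Gamma}\Big\}.$$
On $E$, (16) and (17) make the cumulative advantage over the baseline smaller than $-\kappa\eta\sqrt{n\Gamma}\le-ak$. This violates (7).

To bound the probability of $E$, lower each of the $n$ conditional means by $s=10\kappa\sqrt{\Gamma/n}\le1/2$. Under the modified law, Chebyshev's inequality gives $E$ probability at least $1-16/\Gamma\ge1/2$. The density of the modified law has second moment
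$$\prod\Big(1+\frac{s^2}{1-\widehat\xi_k^2}\Big)\le e^{4ns^2/3}=e^{\Gamma/3}.$$
By Cauchy–Schwarz, the true conditional probability of $E$ is at least $\delta^{1/3}/4$. A learner that violates (7) with probability at most $\delta$ therefore makes an early play with probability at most $1/8+4\delta^{2/3}\le1/4$.

*The regret.* The regret against $\pi^1$ is $\eta\sum_{k:\pi_k=\pi_b}(\xi_k+\beta_k)$. The sum of the signs here has second moment at most $K$, so it is at least $-3\sqrt K$ with probability at least $8/9$. Together with (16), this gives, with probability at least $1/2$,
$$R_1(K)\ge\eta\Big(\sum_{k\le K}\beta_k-4\sqrt{K\Gamma}\Big).$$
Since $k_1+1\le\Gamma/a$,
$$\sum_{k\le K}\beta_k\ge\kappa\sum_{k\le K}\frac{k_1}{k_1+k}\ge\kappa k_1\log\Big(1+\frac K{k_1+1}\Big)\ge\frac{\kappa^2\eta}3\mathcal P.$$
The claim follows for large enough $C_0$. □

**Lemma D.3.** $\mathfrak M_S(K)\ge c\mathcal R_a(K,S)/\Gamma$.

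*Proof.* If $a<\delta\le1/K$, then $\mathcal P_a(K)\ge K/2$ and Lemma D.2 suffices. Assume $a\ge\delta$. Fix $u\in(0,1]$ and use the instances and notation of App. C.2, with
$$n=\max\{1,\lfloor\min\{K/S,\ cV/u^2\}\rfloor\}.$$
Choose $c$ so that (12) is at most $1/8$ when $n>1$.

*The adversary.* Use $S$ blocks of $n$ episodes, and set $g=0$ afterwards. Independently for each block, with probability $15/16$, use instance $0$ throughout.

Otherwise draw $i$ uniformly from $\{1,\dots,M\}$ and start with instance $i$. Before each episode, add to a counter the conditional probability, given the history, that the learner selects $\pi^i$. As soon as the counter exceeds $X$, use instance $0$ for the current episode and the rest of the block. Call the block *intact* if instance $i$ is used throughout.

Suppose a learner guarantees (7) and $R_S(K)\le\eta nS/128$ with probability $1-\delta$. Let $Z=\sum_{k\le nS}(1/2-J_k(\pi_k))$. The guarantee gives $Z\le\bar anS$ with probability $1-\delta$, and $Z\le\eta nS$ always. Since $\delta\eta\le\bar a$, we get $\mathbb EZ\le2\bar anS$.

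The counter limits the expected total gain from policies of value $1/2+\eta$ to $S\eta X/16\le\bar anS$. In particular, $\mathbb EZ\ge-\bar anS$.

*Many blocks are intact.* From the history at the start of each block, consider the hypothetical continuation under instance $0$. Let $W$ be the expected number of non-baseline selections in these continuations, summed over the blocks. The type of a block is independent of its past, so
$$\tfrac{15}{16}\eta W\le\mathbb EZ+\bar anS\le3\bar anS.$$
Average over blocks, histories and $i$. By Markov's inequality, the counter exceeds $X$ under instance $0$ with average probability at most $W/(SMX)\le1/5$.

Stop a block just before the episode at which its counter exceeds $X$. By (12) and Pinsker's inequality, replacing instance $0$ with instance $i$ changes the probability of this event by at most $1/4$. When $n=1$ it does not change at all. Hence the expected number of intact blocks is at least
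$$\frac S{16}\Big(1-\frac15-\frac14\Big)\ge\frac S{32}.$$

*The regret.* Compare with the sequence that uses $\pi^i$ in intact blocks and $\pi_b$ in the others. This gives
$$\mathbb ER_S(K)\ge\eta nS/32+\mathbb EZ\ge\eta nS/64.$$
On the other hand, $R_S(K)\le2\eta nS$ always. The learner's guarantee then gives $\mathbb ER_S(K)\le\eta nS(1/128+2\delta)<\eta nS/64$, a contradiction. We conclude that
$$\mathfrak M_S(K)\ge cu\min\{K,\ SV/u^2\}.$$

If $N\ge64K^2$, use instead an independent uniform instance from Lemma C.2 in each block, with $n=\lfloor\min\{K/S,V\log N/u^2\}\rfloor$. Then $\mathbb ER_S(K)\ge\eta nS/2$, while $R_S(K)\le\eta nS$ always. Thus
$$\mathfrak M_S(K)\ge cu\min\{K,\ SV\log N/u^2\}.$$

Finally, $\Lambda(u)\le5\Gamma$ if $N<64K^2$, and $\Lambda(u)\le3\Gamma\log N$ otherwise. In both cases $\mathfrak M_S(K)\ge(c/\Gamma)\,u\min\{K,ST_a(u)\}$. Take the supremum over $u$. □

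Since $\mathfrak M_S(K)\ge\mathfrak M_1(K)$, the three lower bounds together prove Theorem 4.2. □
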